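# Honest confidence intervals for transported average effects with weak instruments and rough nuisance functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal expected length of honest confidence intervals for a target-population average treatment effect, identified by averaging conditional complier effects from a source population. The data are $n$ source records and $n$ target covariates in dimension $d$. The covariate densities, encouragement propensity and arm means are unknown and $\beta$-Hölder, and the conditional effect is $\eta$-Hölder. We assume overlap, bounded outcomes, a valid monotone instrument, and a first stage that varies across covariates by at most a fixed factor. Coverage is required at every instrument strength, and length is evaluated at strengths of at least $n^{-\gamma}$.

Put $s=\beta/d$, $t=\eta/d$, $\rho=\min\{1/2,4s/(1+4s)\}$ and $\gamma_0=s/(1+2s)$. For all $\beta,\eta>0$ and $\gamma_0<\gamma<\rho$, the minimax length is $n^{-E+o(1)}$, where
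$$E=\min\{\rho-\gamma,\ t(1-2\gamma),\ t(2-2\gamma-\gamma/(2s))\}.$$
The inverse-strength exponent $\rho-\gamma$ holds at every $\gamma\in(0,\rho)$ if and only if $s+t\ge\rho(1+2s)$. For $\eta\le\beta$ we also determine the exponent for $\gamma<\gamma_0$. If in addition $\eta<d/2$, it has infinitely many linear pieces and jumps at $\gamma_0$.

## 1 Introduction

An encouragement study identifies the treatment effect among compliers at each covariate value. To predict the effect in another population, one averages these conditional effects over that population.

CausalSmith [2026] studies the compliance-weighted average, assuming that conditional complier shares agree across populations. That estimand is a ratio of two integrals. For a scalar covariate and Hölder exponent $1/8$, its honest length has order $\min\{1,n^{-1/3}/a\}$, where $a$ is the strength of the instrument. Rough nuisance functions set the numerator, and weak compliance divides it by $a$.

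Complier shares, however, depend on how encouragement was delivered, and a decision to treat a population concerns all its members. We therefore drop the restriction on shares and study
$$\psi=\int f_T\,\tau,\qquad \tau=\Delta_Y/\Delta_D .$$
Here $f_T$ is the target density, and $\Delta_Y,\Delta_D$ are the conditional effects of encouragement on outcome and receipt in the source. The division now takes place inside the integral, so the weak first stage must be learned locally. We ask when the inverse-strength law survives and what replaces it otherwise.

We give three answers, in the notation and model of the abstract. All concern polynomial orders, with known smoothness and a first stage that varies by at most a fixed factor.

1. **The weak-instrument frontier (Theorem 1).** For $\gamma>\gamma_0$, the first stage is smaller than its nonparametric estimation error. We find the exponent throughout this range, for every $\beta$, $\eta$ and $d$. One phase arises because a rough propensity can conceal the whole compliance profile.

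2. **The smoothness needed for the inverse-strength law (Theorem 2).** The order $n^{-\rho}/a$ holds at all polynomial strengths exactly when $s+t\ge\rho(1+2s)$. For $d=1$ and $\beta=1/8$, this means $\eta\ge7/24$.

3. **A discontinuous frontier (Theorem 3).** For $\eta\le\beta$ we find the exponent at every $\gamma\ne\gamma_0$. This includes the model in which all functions lie in one Hölder ball. When also $\eta<d/2$, an arbitrarily small polynomial loss of strength at $\gamma_0$ costs a fixed power of $n$ in precision.

Section 2 compares earlier work. Section 3 gives the model, Section 4 the results, and Section 5 their interpretation and the case left open. Appendices A and B contain the estimators and the lower-bound family. Appendix C proves the theorems.

## 2 Related work

The closest paper is CausalSmith [2026]. We use its observation scheme, its marked densities, and its criterion of global coverage with strength-specific length. We also follow its method of turning observed cell probabilities into a legal potential-outcome law. Its interval inverts a single affine moment, which is not available for $\psi$. Its lower-bound laws have conditional effects that oscillate at the finest scale, so they do not respect a fixed Hölder bound on $\tau$ as the instrument weakens.

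Reweighting conditional complier effects was proposed by Angrist and Fernández-Val [2013] and Aronow and Carnegie [2013]. Wang and Tchetgen Tchetgen [2018] develop efficient inference for this average Wald estimand with a first stage bounded away from zero. Zeng et al. [2025] give lower bounds and higher-order estimators for transport without an instrument.

Drifting first stages go back to Staiger and Stock [1997]. Recent preprints treat weak-instrument extrapolation under polynomial specifications (arXiv:2512.23854) and rates for nonparametric instrumental regression (arXiv:2612.39251). Neither concerns the frontier studied here.

Our estimators use the higher-order expansions of Robins et al. [2008]. Truncating products of multiresolution terms is due to Kerkyacharian and Picard [1996] and Tchetgen et al. [2008]. The same idea appears in multi-index Monte Carlo [Haji-Ali et al., 2016]. A weak first stage acts much like a rough design density, whose effects in other problems are studied by Aronow and Lopatto [2026] and Hou and Li [2026].

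Our lower bounds combine the moment matching of Lepski et al. [1999] with the sign mixtures of Robins et al. [2009]. Kennedy et al. [2024] use two spatial scales for a pointwise conditional effect. Here the fine scale conceals a moment-matched first stage on the coarse scale.

## 3 Model, transport restrictions and inference criterion

### 3.1 The observed experiment

Covariates lie in $[0,1]^d$. Encouragement $Z$ and receipt $D$ are binary, and potential outcomes lie in $[0,1]$. In the source, write $e(x)=P(Z=1\mid X=x)$ and
$$m_{Az}(x)=\mathbb E[A\mid Z=z,X=x],\qquad \Delta_A=m_{A1}-m_{A0},\qquad A\in\{D,Y\}.$$
The ball $H^\beta(L)$ contains the functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and whose derivatives of that order are $(\beta-\lceil\beta\rceil+1)$-Hölder with constant $L$. Fix $\beta,\eta>0$, $L>1$, $\kappa>1$ and $0<c_f<1<C_f$.

**Assumption 1 (Sampling).** We observe $n$ i.i.d. source records $(X,Z,D,Y)$ and, independently, $n$ i.i.d. target covariates.

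**Assumption 2 (Densities, overlap and smoothness).** The covariate densities $f_S,f_T$ take values in $[c_f,C_f]$, and $1/4\le e\le3/4$. The functions $f_S,f_T,e,m_{Az}$ belong to $H^\beta(L)$.

### 3.2 Instrument validity and transport

**Assumption 3 (Valid monotone instrument).** In the source, $D=D(Z)$, $Y=Y(D)$ and $D(1)\ge D(0)$. Given $X$, encouragement is independent of the potential receipts and outcomes.

**Assumption 4 (Comparable compliance).** $0<\sup\Delta_D\le\kappa\inf\Delta_D$.

**Assumption 5 (Smooth transported effect).** The function $\tau=\Delta_Y/\Delta_D$ belongs to $H^\eta(L)$ and equals $\mathbb E[Y(1)-Y(0)\mid X]$ in the target.

By Imbens and Angrist [1994], applied given $X$, $\Delta_D$ is the conditional complier share and $\tau$ is the conditional complier effect. Hence $|\tau|\le1$, and the target average effect is $\psi=\int f_T\tau\in\Theta:=[-1,1]$.

### 3.3 Global honesty and expected length

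Let $\mathcal M$ be the class of laws satisfying Assumptions 1–5, and put $\mu(P)=\int f_T\Delta_D$.

**Definition 1 (Length frontier).** A possibly randomized interval $C_n\subseteq\Theta$ is honest if $P(\psi\in C_n)\ge1-\alpha$ for every $P\in\mathcal M$, where $\alpha\in(0,1)$ is fixed. Set
$$\mathcal M(a)=\{P\in\mathcal M:a\le\mu(P)\le1/4\},\qquad L_n(a)=\inf_{C_n\text{ honest}}\ \sup_{P\in\mathcal M(a)}\mathbb E_P|C_n| .$$
For $\gamma>0$, we write $E(\gamma)=E$ when $L_n(n^{-\gamma})=n^{-E+o(1)}$.

Throughout, $a=n^{-\gamma}$, $s=\beta/d$, $t=\eta/d$, and
$$\rho=\min\Big\{\frac12,\frac{4s}{1+4s}\Big\},\qquad \gamma_0=\frac{s}{1+2s},\qquad \nu(\gamma)=\min\Big\{1-2\gamma,\ 2-2\gamma-\frac{\gamma}{2s}\Big\}.$$
We have $\gamma_0<\min\{\rho,2s\}$ and $\nu(\rho)=0$. The second entry of $\nu$ is the smaller one exactly when $\gamma>2s$.

Constants in $\lesssim$ and $\asymp$ may depend on all fixed parameters, but not on $n$ or $P$. The symbol $\preceq$ also allows a power of $\log n$.

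## 4 Main results and an attaining interval

### 4.1 Observable representation

Put $q_1=f_Se$, $q_0=f_S(1-e)$ and $r_{Az}=q_zm_{Az}$. Collect these functions and $f_T$ in a vector $F$ with seven coordinates. Each $F_i$ is $\beta$-Hölder. It is the density of $\mathbb E[W_i;X\in\cdot]$ for an observed mark $W_i\in[0,1]$ in one of the two samples. Define
$$G_A=\Gamma_A(F):=q_0r_{A1}-q_1r_{A0}=q_0q_1\Delta_A,\qquad b=\int G_D .$$
Each $\Gamma_A$ is a quadratic form. On $\mathcal M$ we have $G_Y=\tau G_D$ and $G_D\asymp b\asymp\mu$. Choose $c_1>0$ such that $b\ge4c_1\mu$, and let
$$\mathcal M^+(a)=\{P\in\mathcal M:b\ge c_1a\}.$$

**Definition 2 (Screened interval).** Let $\hat b$ be the estimator of $b$ given after Lemma 1. Let $\hat\psi$ have mean absolute error at most $\mathcal R_n$ on $\mathcal M^+(a)$. Set
$$I_n=\begin{cases}[\hat\psi-\mathcal R_n/\alpha,\ \hat\psi+\mathcal R_n/\alpha]\cap\Theta,&\hat b\ge2c_1a,\\ \Theta,&\text{otherwise.}\end{cases}$$

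Propositions 1 and 2 supply $\hat\psi$ and $\mathcal R_n$. The tuning uses the evaluation floor $a$, while coverage holds on all of $\mathcal M$ for large $n$.

### 4.2 The frontier

All three theorems concern the model of Assumptions 1–5.

**Theorem 1 (Weak-instrument frontier).** For all $d\ge1$ and $\beta,\eta>0$,
$$E(\gamma)=\min\{\rho-\gamma,\ t\,\nu(\gamma)\},\qquad \gamma_0<\gamma<\rho,$$
and $E(\gamma)=0$ for $\gamma\ge\rho$.

**Theorem 2 (Threshold for the inverse-strength law).** We have $E(\gamma)=\rho-\gamma$ for every $\gamma\in(0,\rho)$ if and only if $s+t\ge\rho(1+2s)$. Equivalently,
$$\eta\ge\frac d2\quad\text{when }\beta\ge\frac d4,\qquad\qquad \eta\ge\beta\,\frac{3d+4\beta}{d+4\beta}\quad\text{when }\beta<\frac d4 .$$

For integers $k\ge1$, define
$$x_k=\min\Big\{\frac{k-2\gamma}{(k-1)(1+2s)+2t},\ \frac{k}{k(1+2s)-1}\Big\},\qquad E_k(\gamma)=\frac12-\gamma+\frac{k-1}{2}(1-2\gamma-x_k).$$

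**Theorem 3 (Frontier with a jump).** Suppose $0<\eta\le\beta$. Then
$$E(\gamma)=\begin{cases}\min_{k\ge1}E_k(\gamma),&0<\gamma<\gamma_0,\\[2pt] \min\{t,1/2\}\,\nu(\gamma),&\gamma_0<\gamma<\rho.\end{cases}$$
If also $\eta<d/2$, then $E$ has infinitely many linear pieces accumulating at $\gamma_0$ from the left, and
$$E(\gamma_0-)=\frac{s+t}{(1+2s)^2}\ >\ \frac{t}{1+2s}=E(\gamma_0+).$$

## 5 Discussion and open questions

The number $n^{\nu(\gamma)}$ is the finest number of cells on which we can estimate the first stage with small relative error. Sampling noise limits it to $na^2$. Adjusting for a rough propensity limits it to $n^2a^{2+1/(2s)}$. Theorem 1 shows that, for $\gamma>\gamma_0$, variation of $\tau$ inside such cells cannot be corrected to polynomial order. For $\gamma<\gamma_0$ it can be partly corrected, and $E_k$ is the exponent of the order-$k$ correction when $\eta\le\beta$.

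For $d=1$ and $\beta=\eta=1/8$, the exponents are as follows.

| Strength | Complier effect [CausalSmith, 2026] | Average effect |
|---|---|---|
| $0<\gamma<1/10$ | $1/3-\gamma$ | $\min_k\{k(k-2\gamma)/(10k-8)-(k-1)\gamma\}$ |
| $1/10<\gamma\le1/4$ | $1/3-\gamma$ | $(1-2\gamma)/8$ |
| $1/4\le\gamma<1/3$ | $1/3-\gamma$ | $(1-3\gamma)/4$ |

At $\gamma=1/10$, the last column drops from $4/25$ to $1/10$. In the final row, the average effect has one third of the complier exponent.

### 5.1 Open questions

For $\gamma\ne\gamma_0$, one region remains unresolved: $\eta>\beta$, $\gamma<\gamma_0$ and $(s+t)(1-2\gamma)<\rho$. It is empty when $\beta\ge d/2$. The value at $\gamma_0$ itself is determined here only under the condition of Theorem 2.

### 5.2 Limitations and future work

We determine exponents, not constants or subpolynomial factors. The estimators need the smoothness indices and use many sample splits. Assumption 4 excludes covariate regions without compliers. The lower bounds hold even when both covariate densities are known, so additional target data cannot improve these exponents.

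# Appendices

## A Upper-bound proofs

### A.1 Sampling and projection conventions

Cut each sample into a fixed number of blocks with independent Poisson sizes of mean $n'\asymp n$, with total mean at most $n/2$. A sample is exhausted with exponentially small probability, and every estimator of $\psi$ is finally truncated to $\Theta$. We may therefore treat the blocks as independent Poisson processes.

Within a block, $n'^{-1}\sum_u g(X_u)W_{iu}$ is unbiased for $\int gF_i$. The covariance of two such statistics is $O(n^{-1}\int|gg'|)$. Records in disjoint cubes are independent.

A resolution is a number $K=2^{jd}$, with its partition into $K$ dyadic cubes. Let $D_0=\lceil\beta\vee\eta\rceil$, and let $\Pi_K$ be the $L^2$ projection onto piecewise polynomials of degree at most $3D_0$. Its kernel is $O(K)$ and vanishes between different cubes. Thus $\Pi_K$ is bounded in supremum norm, and $\|F_i-\Pi_KF_i\|_\infty\lesssim K^{-s}$.

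Rescale a cube of side $(b\wedge1)^{1/\beta}$ to the unit cube. The functions $G_D/b$ and $G_Y/b$ then have bounded supremum norm and bounded top-order seminorm. They therefore have bounded $C^\beta$ norm. Since $G_D/b$ is bounded below, we obtain the following fact.

**(R)** On every cube of side at most $(b\wedge1)^{1/\beta}$, the functions $\tau$ and $bf_T/G_D$ have $\beta$-Hölder seminorm $O(1/b)$.

**Lemma 1 (Local contrasts).** Let $K\le n\le K'$ be resolutions and $Q$ a cube at resolution $K$. Let $w$ be a polynomial of degree at most $2D_0$ with $|w|\lesssim1$ on $Q$. The records of two blocks in $Q$ give an estimator of $K\int_QwG_A$ with bias $O(K'^{-2s})$ and variance $O(KK'/n^2)$.

*Proof.* It suffices to estimate $K\int_QwF_iF_l$. Let $\hat f$ be the unbiased estimator of $\Pi_{K'}F_l$ from one block, so that $\mathbb E\hat f(x)^2\lesssim K'/n$. Estimate $K\int_Qw\hat fF_i$ from the other block. By orthogonality, the bias is
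$$-K\int_Q\{wF_i-\Pi_{K'}(wF_i)\}\{F_l-\Pi_{K'}F_l\}.$$
Both factors are $O(K'^{-s})$, because $\Pi_{K'}$ reproduces $w$ times a Taylor polynomial of $F_i$.

The expected variance given $\hat f$ is $O(K^2n^{-1}\int_Q\mathbb E\hat f^2)=O(KK'/n^2)$. The conditional mean is a linear statistic whose kernel is $O(K)$ and is supported in $Q$. Its variance is $O(K/n)$. ∎

Fix a resolution $\bar K\ge n$ with $\bar K\asymp n\vee n^{2/(1+4s)}$. Then
$$\bar K^{-2s}+\bar K^{1/2}/n\lesssim n^{-\rho}.\tag{1}$$
Lemma 1 with $K=1$, $w=1$ and $K'=\bar K$ gives $\hat b$ with $\mathbb E(\hat b-b)^2\lesssim n^{-2\rho}$.

### A.2 Corrected local instrumental regression

**Proposition 1 (Bound at every strength).** Let $0<\gamma<\rho$ and
$$E^\flat(\gamma)=\min\{\rho-\gamma,\ t\nu(\gamma)+(s\nu(\gamma)-\gamma)_+\}.$$
For every small $\varepsilon>0$, some estimator satisfies $\mathbb E|\hat\psi-\psi|\preceq n^{-E^\flat(\gamma)+(s+t)\varepsilon}$ uniformly on $\mathcal M^+(a)$.

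*Proof.* **1. Approximation.** Take $K\asymp n^{\nu(\gamma)-\varepsilon}$. On each cube $Q$, let $\phi$ be a basis of the polynomials of degree at most $D_0$, orthonormal under $K\,dx$. Set
$$\Sigma_Q=\frac Kb\int_Q\phi\phi^\top G_D,\qquad y_Q=\frac Kb\int_Q\phi\,G_Y,\qquad g_Q=K\int_Q\phi f_T .$$
The eigenvalues of $\Sigma_Q$ are bounded above and away from zero. The function $\tau_K=\phi^\top\Sigma_Q^{-1}y_Q$ is the $G_D$-weighted projection of $\tau$, so $\|\tau-\tau_K\|_\infty\lesssim K^{-t}$. Put
$$\psi_K=\int f_T\tau_K=K^{-1}\sum_Qg_Q^\top\Sigma_Q^{-1}y_Q .$$
For every piecewise polynomial $q$ of degree at most $D_0$,
$$\psi-\psi_K=\int(bf_T/G_D-q)(\tau-\tau_K)\,G_D/b .$$
When $K^{-s}\le b\wedge1$, take the Taylor polynomials provided by (R). Otherwise take $q=0$. This gives
$$|\psi-\psi_K|\lesssim K^{-t}\min\{1,K^{-s}/a\}.\tag{2}$$

**2. Polynomial expansion.** Choose a resolution $K_1\asymp n\vee n^{\varepsilon/2}a^{-1/(2s)}$ with $n\le K_1\le\bar K$. This is possible for small $\varepsilon$, since $\gamma<\rho$. By the definition of $\nu$,
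$$K_1^{-2s}/a\lesssim n^{-s\varepsilon},\qquad KK_1/(na)^2\lesssim n^{-\varepsilon/2}.\tag{3}$$
Lemma 1 therefore estimates each entry of $\Sigma_Q$ with root mean square error $O(n^{-2\zeta})$, for some $\zeta>0$.

Fix an integer $J\ge2/\zeta$. Let $\hat\Sigma_Q$ be the entrywise median of $2J+1$ independent estimates. Chebyshev's inequality and a union bound give $\max_Q\|\hat\Sigma_Q-\Sigma_Q\|\lesssim n^{-\zeta}$, outside an event of probability $O(1/n)$. Condition on pilots satisfying this bound. Then
$$\Sigma_Q^{-1}=\sum_{i<J}(I-\hat\Sigma_Q^{-1}\Sigma_Q)^i\hat\Sigma_Q^{-1}+O(n^{-2}).$$
Up to $O(n^{-2})$, $\psi_K$ is a sum of boundedly many terms
$$K^{-1}\sum_Qc_Q\,V_{Q0}V_{Q1}\cdots V_{Qk},\qquad 1\le k\le J.$$
Here $c_Q$ is a bounded function of the pilots, $V_{Q0}$ is an entry of $g_Q$, and each other factor is an entry of $\Sigma_Q$ or $y_Q$. The powers of $b$ cancel in each term, so the construction does not require $b$ to be known.

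**3. Estimating the products.** For $r\ge1$, write $V_{Qr}=\sum_{j\ge0}V_{Qr}^{(j)}$. The term $V^{(0)}_{Qr}$ is the mean of the estimator in Lemma 1 at resolution $K_1$. For $j\ge1$, $V^{(j)}_{Qr}$ is the difference of the means at resolutions $2^{jd}K_1$ and $2^{(j-1)d}K_1$. Thus
$$|V^{(0)}_{Qr}|\lesssim1,\qquad |V^{(j)}_{Qr}|\lesssim(2^{jd}K_1)^{-2s}/a\lesssim2^{-2sjd}\quad(j\ge1).$$
Each term has an unbiased estimator with variance $O(2^{jd}KK_1/(na)^2)$. By (3), its second moment is $O(2^{jd})$. The factor $V_{Q0}$ is bounded and has an unbiased estimator with variance $O(K/n)$.

For a tuple $(j_1,\dots,j_k)$, put $\Lambda=2^{d\sum j_r}K_1$. A nonzero tuple contributes $O(\Lambda^{-2s}/a)$. Estimate a tuple by using separate blocks for its factors. Independent variables satisfy
$$\operatorname{Var}\prod_rT_r\le\sum_r\operatorname{Var}(T_r)\prod_{r'\ne r}\mathbb ET_{r'}^2 .$$
The variance in one cube is therefore $O(K\Lambda/(na)^2)$. Averaging over the independent cubes leaves standard deviation $O(\Lambda^{1/2}/(na))$.

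Estimate the tuples with $\Lambda\le\bar K$ and omit the others. By (1), the total error is $\preceq n^{-\rho}/a$. Adding (2) proves the claim. ∎

### A.3 Higher-order correction for a stronger instrument

Define
$$\mathsf b_k(x)=\max\{tx,\ sx-\gamma\}+(k-1)(sx-\gamma),\qquad \mathsf v_k(x)=\tfrac12-\gamma+\tfrac{k-1}2(1-2\gamma-x).$$
The first function is strictly increasing and the second is nonincreasing. Solving on each branch of the maximum gives
$$\mathsf b_k(x_k)=\mathsf v_k(x_k)=E_k(\gamma).\tag{4}$$

**Proposition 2 (Bound for $\gamma<\gamma_0$).** Let $\eta\le\beta$ and $0<\gamma<\gamma_0$. Some estimator satisfies $\mathbb E|\hat\psi-\psi|\preceq n^{-\min_kE_k(\gamma)}$ uniformly on $\mathcal M^+(a)$.

*Proof.* **1. Pilot.** Take $K_0\asymp n^{1/(1+2s)}$ and put $\delta=K_0^{-s}\asymp(K_0/n)^{1/2}$. Then $\delta/b\lesssim n^{-(\gamma_0-\gamma)}$. Fix an integer $J\ge2/(\gamma_0-\gamma)$.

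Let $\|g\|_\theta$ be the largest $C^\theta$ norm of $g$ on a $K_0$-cube, after rescaling that cube to the unit cube. These norms are submultiplicative up to constants. On piecewise polynomials of fixed degree they are equivalent to the supremum norm.

Define the details $g^{[K_0]}=\Pi_{K_0}g$ and $g^{[K]}=(\Pi_K-\Pi_{K/2^d})g$ for $K>K_0$. They sum to $g$, and for $\theta\in\{\eta,\beta\}$,
$$\|g^{[K]}\|_\infty\lesssim\|g\|_\theta(K/K_0)^{-\theta/d}.\tag{5}$$

Let $\hat F$ be the unbiased estimator of $\Pi_{K_0}F$ from one block of each sample. Put $U=F-\hat F$. Taylor's theorem and Bernstein's inequality give $\|U\|_\beta\preceq\delta$, outside an event of probability $O(1/n)$. Condition on a pilot satisfying this bound, and set
$$\hat G=\Gamma_D(\hat F),\qquad \ell_A=G_A-\Gamma_A(U).$$
Then $\hat G\asymp b$ and $|\ell_D/\hat G-1|\preceq\delta/b$. The function $\ell_A$ is affine in $F$ with known bounded coefficients, so its linear functionals have unbiased estimators.

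**2. A centering function with small bias.** Put $\hat\tau_0=0$. Obtain $\hat\tau_{i+1}$ by adding to $\hat\tau_i$ an unbiased estimate, from a fresh block, of
$$\Pi_{K_0}\big[(\ell_Y-\hat\tau_i\ell_D)/\hat G\big].$$
This map is affine. The means $\bar\tau_i=\mathbb E\hat\tau_i$ therefore satisfy
$$\bar\tau_{i+1}=\Pi_{K_0}\tau+\Pi_{K_0}\big[(\tau-\bar\tau_i)(\ell_D/\hat G-1)\big]+\Pi_{K_0}\big[(\ell_Y-\tau\ell_D)/\hat G\big].$$
Here $|\ell_Y-\tau\ell_D|=|\tau\Gamma_D(U)-\Gamma_Y(U)|\preceq\delta^2$. Write $\hat\tau=\hat\tau_J$ and $\bar\tau=\bar\tau_J$. Iterating gives
$$\|\bar\tau-\tau\|_\infty\preceq\|\tau-\Pi_{K_0}\tau\|_\infty+\delta .$$
Assumption 5, fact (R) and equivalence of polynomial norms now yield
$$\|\tau-\bar\tau\|_\eta\preceq K_0^{-t},\qquad\|\tau-\bar\tau\|_\beta\preceq\delta/b.\tag{6}$$

The restrictions of $\hat\tau$ to different $K_0$-cubes $Q$ are independent. Each step adds noise with conditional mean square $O\{(1+\sup_Q|\hat\tau_i|^2)K_0/(nb^2)\}$. By induction,
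$$\mathbb E\sup_Q|\hat\tau-\bar\tau|^2\lesssim K_0/(nb^2).\tag{7}$$

Set
$$v=(\ell_Y-\bar\tau\ell_D)/b=(\tau-\bar\tau)G_D/b+\{\bar\tau\Gamma_D(U)-\Gamma_Y(U)\}/b .$$
Since $\|G_D\|_\beta\lesssim b$ and $\eta\le\beta$, the function $v$ satisfies both bounds in (6).

**3. Expansion.** Let $H=f_T\hat G^{-1}\sum_{i<J}(1-G_D/\hat G)^i$. Then
$$\psi=\int f_T\bar\tau+\int H(G_Y-\bar\tau G_D)+\int f_T(\tau-\bar\tau)(1-G_D/\hat G)^J .$$
The last integral is $\preceq n^{-2}$ in absolute value. The function $H$ is a polynomial in $U$, with known coefficients of size $O(b^{-1-j})$ in degree $j$. Moreover,
$$G_Y-\bar\tau G_D=bv+\Gamma_Y(U)-\bar\tau\Gamma_D(U).$$
The middle integral is therefore a sum of boundedly many terms
$$b^{1-k}\int w\,g_1\cdots g_k.\tag{8}$$
Here $|w|\lesssim1$, $g_1$ is one of $v$, $U_i$ or $\bar\tau U_i$, and $g_2,\dots,g_k$ are coordinates of $U$. As before, $b$ is only a normalization and cancels from each term. By (5) and (6),
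$$\|g_1^{[K]}\|_\infty\preceq\min\{K^{-t},K^{-s}/b\},\qquad\|g_r^{[K]}\|_\infty\preceq K^{-s}\quad(r\ge2).\tag{9}$$

**4. Variance.** Estimate $\int f_T\bar\tau$ and the terms with $k=1$ by linear statistics from fresh blocks, with $\hat\tau$ in place of $\bar\tau$. They are unbiased. By (7) and independence across cubes, their variance is $O(1/(nb^2))=O(n^{-2E_1})$.

For $k\ge2$, expand (8) into details at resolutions $(K_1,\dots,K_k)$, all at least $K_0$. Let $\hat g_r$ estimate $g_r^{[K_r]}$ from its own fresh block, again using $\hat\tau$ in the first factor. These estimators are independent. They are unbiased because $g_1$ is affine in $\bar\tau$.

Put $b_1=b$ and $b_r=1$ for $r\ge2$. For $x,x'$ in one $K_0$-cube,
$$|\mathbb E\,\hat g_r(x)\hat g_r(x')|\preceq\frac{K_r\mathbf 1\{|x-x'|\le CK_r^{-1/d}\}+K_0}{nb_r^2}.\tag{10}$$
The first term bounds the expected covariance given $\hat\tau$. The second bounds the expected product of the conditional means. It uses (7), (9), and the fact that the slope of $g_1$ in $\bar\tau$ is bounded.

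The variance of $\int w\prod_r\hat g_r$ is at most the sum of its second moments over the independent $K_0$-cubes. Let $r_*$ index the largest resolution. Integrate (10) for $r_*$, and bound it by its supremum for the other indices. This gives
$$\operatorname{Var}\Big(b^{1-k}\int w\prod_r\hat g_r\Big)\preceq(na^2)^{-k}\prod_{r\ne r_*}K_r.\tag{11}$$

**5. Truncation.** Write $K_r=n^{z_r}$. By (9), the tuples with some $z_r>C_0$ contribute $O(1/n)$ in total, if $C_0$ is a large constant. Omit them. The number of remaining tuples is at most a power of $\log n$.

Estimate those with $\sum_{r\ne r_*}z_r\le(k-1)x_k$. By (11), each has standard deviation $\preceq n^{-\mathsf v_k(x_k)}$.

Every other tuple satisfies $\sum_{r\ge2}z_r\ge(k-1)x_k$ and $\sum_rz_r\ge kx_k$. Since $t\le s$,
$$tz_1+s\sum_{r\ge2}z_r=t\sum_rz_r+(s-t)\sum_{r\ge2}z_r\ge\{t+(k-1)s\}x_k .$$
Also $s\sum_rz_r\ge ksx_k$. Using both entries of the minimum in (9), such a tuple contributes $\preceq n^{-\mathsf b_k(x_k)}$ to (8), and we omit it. By (4), the error for (8) is $\preceq n^{-E_k(\gamma)}$. ∎

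## B Lower-bound construction and proof

### B.1 Legal laws

Take $f_S=f_T=1$ and divide the domain into $K=M^d$ equal cubes. Fix a nonzero smooth function $B$ with values in $[0,1]$ and support in $[1/4,3/4]^d$. Let $B_Q$ be its rescaling to the cube $Q$.

Give each cube a parameter $\vartheta=(\vartheta_1,\vartheta_2)\in[-1,1]^2$. On that cube, set
$$\Delta_D=2a+h_D\vartheta_1B_Q,\qquad\Delta_Y=h_Y\vartheta_2B_Q .$$
Write $\Delta^0_D=2a$ and $\Delta_Y^0=0$. For a sufficiently small constant $c>0$, we require
$$h_Y\le h_D\le c\min\{a,K^{-s}\},\qquad h_Y\le caK^{-t}.\tag{12}$$

We use two versions of the nuisance perturbations.

- **Open version.** Set $u=v_D=v_Y=0$.

- **Masked version.** Assume $h_D^{-1/(2s)}/K\to\infty$, and put $\omega=h_D^{1/2}$. Let $M'$ be the largest multiple of $M$ with $\omega M'^\beta\le c$, so that $K':=M'^d\asymp h_D^{-1/(2s)}$. Fix a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{i\in\mathbb Z^d}\varphi(x-i)^2=1$. For independent uniform signs $\sigma_i$, set on $Q$
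$$u(x)=\omega\sum_{i:\ i/M'\in\operatorname{int}Q}\sigma_i\varphi(M'x-i),\qquad v_A=-\frac{1-\omega^2}{\omega^2}(\Delta_A-\Delta_A^0)\,u .$$

In the masked version, $|u|+|v_A|\lesssim\omega$. For large $n$, $\mathbb E_\sigma u^2=\omega^2$ everywhere on the support of $B_Q$. This constancy allows the conditional effect to stay smooth.

Let $Y$ be binary. Code $Z,D,Y$ by signs $\bar Z,\bar D,\bar Y$. Relative to the uniform law on $\{\pm1\}^3$, give them the conditional density
$$\begin{aligned}p&=(1+u\bar Z)\Big[1+\sum_{A}\bar A\{v_A+\Delta_A(\bar Z-u)\}\Big]\\&=1+u\bar Z+\sum_A\bar A\big[v_A+\bar Z\{uv_A+(1-u^2)\Delta_A\}\big].\end{aligned}\tag{13}$$

**Lemma 2 (Legality).** Under (12), for large $n$, every such law is the observed law of a member of $\mathcal M(a)$.

*Proof.* Equation (13) gives
$$e=(1+u)/2,\qquad m_{Az}=\{1+v_A+\Delta_A(2z-1-u)\}/2 .$$
The arm contrasts are thus the prescribed $\Delta_A$. The nonconstant parts of these functions have $C^\beta$ norm $O(h_DK^s+\omega M'^\beta)=O(c)$, where the second term occurs only in the masked version.

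On each cube, $\tau$ equals $h_Y/a$ times a compactly supported function of the rescaled variable with bounded derivatives of every order. Its $C^\eta$ norm is $O(K^th_Y/a)=O(c)$. For small $c$, all smoothness, overlap and strength conditions hold, and $|\tau|\le1/4$.

Given $X$, assign the following masses, with $\bar y=2y-1$.

- Always-takers with $Y(1)=y$ have mass $P(D=1,Y=y\mid Z=0,X)$.
- Never-takers with $Y(0)=y$ have mass $P(D=0,Y=y\mid Z=1,X)$.
- Compliers have margins $(\Delta_D+\bar y\Delta_Y)/2$ for $Y(1)=y$ and $(\Delta_D-\bar y\Delta_Y)/2$ for $Y(0)=y$, coupled independently.

These masses are nonnegative, and the three strata have total mass one. Drawing $Z$ independently with probability $e(X)$ reproduces (13).

The specified potential outcome of each noncomplier stratum has mean $1/2+o(1)$. Its other potential outcome can therefore be chosen binary, with a mean that makes the stratum effect equal to $\tau$. Using the same conditional law in the target gives Assumption 5. ∎

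### B.2 Moment matching and distances

Fix $k\ge1$. We define priors $\pi_\xi$ for $\xi\in[-1,1]$. For $k=1$, let $\pi_\xi$ be the point mass at $(0,\xi)$. For $k\ge2$, draw $i\sim\operatorname{Bin}(k-1,1/2)$ and put $\vartheta_1=(2i-k+1)/k$. Then draw a sign $\vartheta_2$ with conditional mean $\xi(-1)^i$.

The prior $\pi_0$ has mean zero. Finite differences of order $k-1$ annihilate polynomials of lower degree, so
$$\int\vartheta_1^j\vartheta_2^l\,d(\pi_\xi-\pi_0)=0\quad\text{unless }l\ge1\text{ and }j+l\ge k.\tag{14}$$

Draw the cube parameters independently from $\pi_\xi$. The estimand is
$$\psi=K^{-1}\sum_Qh_Y\vartheta_{2,Q}\int\frac{B}{2a+h_D\vartheta_{1,Q}B}.$$
The identity
$$\sum_{i=0}^{k-1}\binom{k-1}i\frac{(-1)^i}{x+iy}=\frac{(k-1)!\,y^{k-1}}{\prod_{i=0}^{k-1}(x+iy)}$$
shows that its prior mean is $\xi\Psi$, where
$$\Psi\asymp\frac{h_Y}a\Big(\frac{h_D}a\Big)^{k-1}.\tag{15}$$
Its prior standard deviation is $O(K^{-1/2}h_Y/a)$, and it is zero when $k=1$.

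Let $\mathbb P_\xi$ be the resulting mixture law of a source sample of size $\operatorname{Poisson}(2n)$. In the masked version we also average over the signs. The data in different cubes are independent under $\mathbb P_\xi$.

**Lemma 3 (Distances).** Put $\lambda_A=nh_A^2/K$. The following bounds hold uniformly in $\xi$.

(i) In the open version, if $\lambda_D\lesssim1$, then $\operatorname{TV}(\mathbb P_\xi,\mathbb P_0)^2\lesssim K\lambda_Y\lambda_D^{k-1}$.

(ii) In the masked version, if $R\ge2$ and $R^4n^2h_D^{2+1/(2s)}\lesssim K$, then $\operatorname{TV}(\mathbb P_\xi,\mathbb P_0)\lesssim KR^{-k}$.

*Proof.* Work in one cube $Q$, whose count $N$ has mean $\bar n=2n/K$. Use the reference density
$$p_*=1+2a(1-\mathbb E_\sigma u^2)\bar Z\bar D,$$
and write $r=p/p_*-1$. Given $X$, the function $r$ has mean zero under $p_*$.

(i) Here $r=r_\vartheta$ is linear in $(h_D\vartheta_1,h_Y\vartheta_2)$ with bounded coefficients. Let $\mathcal L_\xi=\int\prod(1+r_\vartheta)\,d\pi_\xi$, with the product over the records in $Q$. Since $\pi_0$ has mean zero, Jensen's inequality gives $\mathcal L_0\ge z^{-N}$, where $z=\exp(Ch_D^2)$.

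By the Poisson exponential formula, the chi-square divergence in $Q$ is at most
$$\mathbb E_*z^N(\mathcal L_\xi-\mathcal L_0)^2=\exp\{\bar n(z-1)\}\iint\exp\{\bar nz\langle r_\vartheta,r_{\vartheta'}\rangle\}\,d(\pi_\xi-\pi_0)^{\otimes2}.$$
The inner product is taken under the reference law of one record in $Q$. The prefactor is bounded because $\lambda_D\lesssim1$.

Expand the exponential, and use (14) and $h_Y\le h_D$. The display is at most
$$C\sum_{j\ge k}\frac{(C\bar n)^jh_Y^2h_D^{2j-2}}{j!}\lesssim\lambda_Y\lambda_D^{k-1}.$$
Kullback–Leibler divergence is bounded by chi-square divergence and adds over cubes. Pinsker's inequality proves (i).

(ii) Allow $\vartheta$ to be complex, with $|\vartheta_1|,|\vartheta_2|\le R$. Equation (13) and the definition of $v_A$ give $\mathbb E_\sigma p=p_*$ for every such $\vartheta$. Hence $r=r_\sigma$ satisfies $\mathbb E_\sigma r_\sigma=0$ and $|r_\sigma|\lesssim\omega R$.

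Let $\mathcal L(\vartheta)=\mathbb E_\sigma\prod(1+r_\sigma)$. For an independent copy $\sigma'$ of the signs,
$$\mathbb E_*|\mathcal L(\vartheta)|^2=\mathbb E_{\sigma,\sigma'}\exp\Big\{2n\int_Q\mathbb E_*[r_\sigma\overline{r_{\sigma'}}\mid X=x]\,dx\Big\}.$$
Split the exponent over the $K'/K$ fine cubes. Each piece has mean zero and modulus $O(n\omega^2R^2/K')$. It depends only on the signs at the corners of its fine cube.

Pieces whose index vectors agree modulo two are independent. Apply Hölder's inequality over these $2^d$ classes, and then Hoeffding's lemma to the real parts. This gives
$$\mathbb E_*|\mathcal L(\vartheta)|^2\le\exp\Big\{\frac{Cn^2\omega^4R^4}{KK'}\Big\}\lesssim1 .$$

For each sample, $\mathcal L$ is a polynomial in $\vartheta$. By Cauchy's formula, its coefficient of $\vartheta_1^j\vartheta_2^l$ has $L^1$ norm $O(R^{-j-l})$ under the reference law. By (14), the total variation distance in $Q$ is $O(\sum_{j+l\ge k}R^{-j-l})=O(R^{-k})$. Summing over the cubes proves (ii). ∎

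**Lemma 4 (From mixtures to length).** Suppose (12) holds and $\sup_\xi\operatorname{TV}(\mathbb P_\xi,\mathbb P_0)\to0$. Suppose also that the prior standard deviation of $\psi$ is $o(\Psi)$, uniformly in $\xi$. Then $L_n(a)\gtrsim\Psi$.

*Proof.* Apply an honest interval to the first $n$ records of the Poisson sample, and report the empty set if there are fewer. This costs $o(1)$ in coverage and does not increase expected length. The target sample has the same law throughout the family.

Let $C^+$ be the interval enlarged by $\epsilon_n\Psi$ at each end, where $\epsilon_n\to0$ slowly. Honesty and Chebyshev's inequality give $\mathbb P_\xi(\xi\Psi\in C^+)\ge1-\alpha-o(1)$. The same bound then holds under $\mathbb P_0$. Integrating over $\xi\in[-1,1]$ gives
$$\mathbb E_0|C_n|+2\epsilon_n\Psi\ge2\Psi\{1-\alpha-o(1)\}.$$
By Lemma 2, $\mathbb P_0$ mixes laws in $\mathcal M(a)$. ∎

## C Proofs of the main results

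**Upper bounds for intervals.** On $\mathcal M^+(a)$, Markov's inequality shows that $I_n$ covers with probability at least $1-\alpha$. Outside that class, it can fail only if $|\hat b-b|\ge c_1a$. This event has probability $O(n^{-2(\rho-\gamma)})$, so $I_n$ is honest for large $n$.

On $\mathcal M(a)$, the second branch of Definition 2 also has probability $O(n^{-2(\rho-\gamma)})$. Hence
$$L_n(a)\lesssim\mathcal R_n+n^{-2(\rho-\gamma)}.\tag{16}$$

**A common lower bound.** For $0<\gamma<\rho$,
$$L_n(n^{-\gamma})\ge n^{-(\rho-\gamma)-o(1)}.\tag{17}$$
To prove this, take $k=K=1$ and $h_D=h_Y=n^{-\rho-\varepsilon}$, so that (12) holds. If $\rho=1/2$, use the open version, where $\lambda_Y\to0$. Otherwise use the masked version with $R=n^{\varepsilon/2}$, which satisfies the condition of Lemma 3(ii). Lemma 4 and (15) give $L_n(a)\gtrsim n^{-\rho-\varepsilon}/a$. Let $\varepsilon\downarrow0$.

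**Proof of Theorem 1.** For $\gamma>\gamma_0$ we have $s\nu(\gamma)\le s(1-2\gamma)<\gamma$. Proposition 1 and (16) give the upper bound.

For the lower bound, take
$$K\asymp n^{\nu(\gamma)+\varepsilon},\qquad h_D=ca,\qquad h_Y=caK^{-t}.$$
Since $s\nu(\gamma)<\gamma$, condition (12) holds for small $\varepsilon$.

- If $\gamma\le2s$, use the open version. Then $\lambda_Y\le\lambda_D\lesssim n^{-\varepsilon}$, and the squared distance is $O(Kn^{-k\varepsilon})$.
- If $\gamma>2s$, use the masked version. It is available because $h_D^{-1/(2s)}\gg n\ge K$. Here $n^2h_D^{2+1/(2s)}\asymp n^{\nu(\gamma)}$, so we may take $R=n^{\varepsilon/4}$. The distance is $O(Kn^{-k\varepsilon/4})$.

Both distances tend to zero for a large fixed $k$. By (15), $\Psi\asymp K^{-t}$, and the prior standard deviation is $O(K^{-1/2}\Psi)$. Lemma 4 gives $L_n(a)\gtrsim n^{-t\nu(\gamma)-t\varepsilon}$. Together with (17), this proves the formula.

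For $\gamma\ge\rho$, use $L_n\le2$, the monotonicity of $L_n$ in $a$, and (17) at exponents increasing to $\rho$. ∎

**Proof of Theorem 2.** On $[\gamma_0,\rho]$, the function $\Phi(\gamma)=t\nu(\gamma)-(\rho-\gamma)$ is continuous and concave. Its endpoint values are
$$\Phi(\gamma_0)=\frac{s+t}{1+2s}-\rho,\qquad\Phi(\rho)=0 .$$

Suppose $\Phi(\gamma_0)\ge0$. Then $\Phi\ge0$, and Theorem 1 gives $E(\gamma)=\rho-\gamma$ on $(\gamma_0,\rho)$. For $\gamma\le\gamma_0$, the second entry of $E^\flat$ is
$$(s+t)(1-2\gamma)-\gamma\ge\frac{s+t}{1+2s}-\gamma\ge\rho-\gamma .$$
Proposition 1, (16) and (17) give the same conclusion on this range.

If $\Phi(\gamma_0)<0$, Theorem 1 gives $E(\gamma)<\rho-\gamma$ just to the right of $\gamma_0$. ∎

**Proof of Theorem 3.**

**1. The range $\gamma_0<\gamma<\rho$.** If $s\ge1/4$, then $\rho-\gamma=\nu(\gamma)/2$. If $s<1/4$, then $t\le s<1/2$ and
$$t\nu(\gamma)\le s\{2+1/(2s)\}(\rho-\gamma)\le\rho-\gamma .$$
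In both cases Theorem 1 gives the stated formula.

**2. Upper bound for $\gamma<\gamma_0$.** As $k\to\infty$, $x_k\to1/(1+2s)<1-2\gamma$. Thus $E_k\to\infty$, and the minimum is attained.

We have $E_1=1/2-\gamma$. Also $x_2\ge(2-2\gamma)/(1+4s)$, which gives $E_2\le4s/(1+4s)-\gamma$. Hence $\min_kE_k\le\rho-\gamma$, and Proposition 2 and (16) give the upper bound.

**3. Lower bound for $\gamma<\gamma_0$.** If the minimum is $E_1$, it equals $\rho-\gamma$ and (17) applies. Otherwise let $k\ge2$ attain it. The inequality $E_k<E_1$ means that $x_k>1-2\gamma>1/(1+2s)$.

Use the open version with $x=x_k+\varepsilon$ and
$$K\asymp n^x,\qquad h_D=cK^{-s},\qquad h_Y=c\min\{aK^{-t},K^{-s}\}.$$
Then $K^{-s}\ll a$ and $\lambda_D\to0$, so (12) holds. By (15) and (4),
$$\Psi\asymp n^{-\mathsf b_k(x)},\qquad K\lambda_Y\lambda_D^{k-1}\asymp K(na^2/K)^k\Psi^2\asymp n^{2\mathsf v_k(x)-2\mathsf b_k(x)}\to0 .$$
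The prior standard deviation is $O(\lambda_D^{1/2}n^{-1/2}/a)=O(n^{-E_1})$. This is $o(\Psi)$ for small $\varepsilon$. Apply Lemmas 3 and 4, and let $\varepsilon\downarrow0$.

**4. The jump.** Suppose $t<1/2$, and put $S=1+2s$. At $\gamma=\gamma_0$,
$$E_k(\gamma_0)=\frac1{2S}-\frac12\min\Big\{\frac{(k-1)(1-2t)}{S\{(k-1)S+2t\}},\ \frac{k-1}{S(kS-1)}\Big\}.$$
This exceeds $(s+t)/S^2$ for every $k$ and converges to it as $k\to\infty$.

Each $E_k$ is continuous and piecewise linear in $\gamma$, with slopes at most $-(k-1)$. Therefore $\min_kE_k(\gamma)$ decreases to $(s+t)/S^2$ as $\gamma\uparrow\gamma_0$, and the minimizing $k$ tends to infinity. The slopes of $E$ are thus unbounded, so it has infinitely many linear pieces.

Step 1 gives $E(\gamma_0+)=t/S$. The difference between the two limits is $s(1-2t)/S^2>0$. ∎
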